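# A Short Proof of Local Convergence for a Filter Line Search Method, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chin's local theory of a filter line search SQP method has two conclusions: the filter eventually accepts the full second order correction (SOC) step, and such steps converge two-step superlinearly. We derive both from one elementary estimate for the QP step of least norm. Our basic assumptions are the strict Mangasarian–Fromovitz condition, strong second order sufficiency and convergence of the projected Hessian approximations. Acceptability to the filter is proved under strict complementarity. The rate is proved without it, under a rank condition that holds whenever the active gradients are linearly independent.

Counterexamples show that neither extra hypothesis can simply be omitted, so both theorems are false as originally stated. The method can also backtrack forever on a nondegenerate problem. After two changes to the algorithm, the basic assumptions at an accumulation point suffice for unit steps and two-step superlinear convergence.

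**Keywords** nonlinear programming, SQP, filter, second order correction, Maratos effect, strict complementarity.

## 1 Introduction

We study the final iterations of a filter method for the Nonlinear Programming (NLP) problem

$$
P\ \begin{cases}\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)\\ \text{subject to} & c_i(x)\le 0,\quad i=1,\dots,m.\end{cases}
$$

The filter of Fletcher and Leyffer [6] may reject good Sequential Quadratic Programming (SQP) steps arbitrarily close to a solution, which is the Maratos effect. Ulbrich [14] avoids this by placing a Lagrangian in the filter. Wächter and Biegler [15] use SOC steps and a switching condition, and analyse them through auxiliary penalty functions. Chin [2] uses a correction adapted from the feasible SQP methods of Panier and Tits [10, 11]. He states, without assuming strict complementarity, that the full SOC step is eventually acceptable to the filter (his Theorem 1) and that such steps converge two-step superlinearly (his Theorem 2). His argument rests on eight lemmas, a separate global convergence theorem and a theorem of Powell [12].

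Our purpose is a shorter proof that uses only Taylor's theorem and the optimality conditions of quadratic programs. We compare the QP step with a feasible step that points almost exactly at the solution. Strong convexity then gives estimate (3.3), from which both the reduction in $f$ and the rate follow in a few lines. The optimal active set need not be identified.

We do not prove the two theorems exactly as printed, because they are false. Lemma 4 of [2] asserts that the QP eventually identifies both the active and the strongly active constraints, and this can fail without strict complementarity. Under the standard assumptions of Section 3, we obtain the following.

- The full SOC step is acceptable to the filter when the QP finds all the active constraints, under a rank condition (R). Both requirements are automatic under strict complementarity. Under (R) the step also passes the sufficient reduction test at feasible iterates (Theorem 1).
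- Under (R), a convergent sequence of full steps converges two-step superlinearly, with or without strict complementarity (Theorem 2).
- For a modified algorithm, neither (R) nor strict complementarity is needed (Theorem 3).

Several ingredients are known. Bounding the new error by the old constraint residual is the mechanism of Powell [12] and of Nocedal and Overton [8]. In the nondegenerate feasible case, Theorem 1 is essentially due to Panier and Tits [10, 11]. Deducing acceptance of the unit step from an error estimate is in the spirit of Facchinei [4]. Rates for uncorrected SQP without strict complementarity go back to Bonnans [1], and Nurkanović [9] gives a recent treatment based on sensitivity theory. What we add is the direct argument, the corrected statements and the counterexamples. We have not seen the later journal article [3], and our comments concern only the report [2].

Section 2 recalls the algorithm, Section 3 contains the proofs and Section 4 the counterexamples. Norms are Euclidean, subscript $k$ is the iteration index, and superscript $\infty$ marks quantities at the solution. The constraint violation is $h(x)=\sum_i\max\{0,c_i(x)\}$.

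## 2 The Filter Line Search Algorithm

Given $x_k$ and a symmetric matrix $W_k$, the search direction $d_k$ comes from

$$
QP(x_k)\ \begin{cases}\underset{d}{\text{minimize}} & q_k(d)=\nabla f(x_k)^Td+\tfrac12 d^TW_kd\\ \text{subject to} & c_i(x_k)+\nabla c_i(x_k)^Td\le0,\quad i=1,\dots,m.\end{cases}
$$

An indefinite subproblem may have remote Karush–Kuhn–Tucker (KKT) points. Following Robinson [13], we take $d_k$ to be a KKT point of least norm. Near the solution this is no restriction if $W_k$ is positive semidefinite (Remark 2).

Let $\lambda_k$ be a multiplier for $d_k$. Let $\mathcal A_k$ be the set of constraints active at $d_k$, and let $\widetilde{\mathcal A}_k=\{i:\lambda_k^{(i)}>0\}$. For a fixed $\nu\in(2,3)$, the correction $\widetilde d_k$ solves

$$
\widetilde{QP}(x_k)\ \begin{cases}\underset{p}{\text{minimize}} & q_k(d_k+p)\\ \text{subject to} & c_i(x_k+d_k)+\nabla c_i(x_k)^Tp=-\|d_k\|^\nu,\quad i\in\widetilde{\mathcal A}_k,\\ & c_i(x_k+d_k)+\nabla c_i(x_k)^Tp\le-\|d_k\|^\nu,\quad i\in\mathcal A_k\setminus\widetilde{\mathcal A}_k.\end{cases}
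$$

The filter stores the undominated pairs $(h(x_j),f(x_j))$ of the infeasible iterates $x_j$, $j\le k$. It also stores a pair $(\bar h,-\infty)$ with $\bar h>0$. Fix $\eta,\gamma,\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. A trial point $x$ with step size $\alpha$ is *acceptable to the filter* if every entry $(h_j,f_j)$ satisfies

$$
h(x)\le(1-\alpha\eta)h_j\quad\text{or}\quad f(x)\le f_j-\gamma h(x). \tag{2.1}
$$

Put $\Delta f=f(x_k)-f(x)$ and $\Delta l=-\alpha\nabla f(x_k)^Td_k$. When $\Delta l>0$, the trial point must also pass the *sufficient reduction test*

$$
\Delta f\ge\sigma\Delta l. \tag{2.2}
$$

**Filter Line Search SQP Algorithm (iteration $k$)**

**Step 1** Compute $d_k$ and stop if $d_k=0$. Set $\alpha=1$.

**Step 2** If $x_k+\alpha d_k$ passes the tests, take it as $x_{k+1}$.

**Step 3** Otherwise, if $\widetilde d_k$ exists and $x_k+\alpha d_k+\alpha^2\widetilde d_k$ passes the tests, take it as $x_{k+1}$.

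**Step 4** Otherwise replace $\alpha$ by $\beta\alpha$ and return to Step 2.

A restoration phase is entered if $QP(x_k)$ is infeasible or if $\alpha$ falls below a threshold. That threshold is less than one, and is zero when $\Delta l>0$. Restoration plays no part below.

## 3 Local Convergence

Let $x^\infty$ be a KKT point with multiplier $\lambda^\infty$, and put

$$
L(x)=f(x)+(\lambda^\infty)^Tc(x),\qquad \mathcal E=\{i:c_i(x^\infty)=0\},\qquad \mathcal J=\{i:\lambda_i^\infty>0\}.
$$

Strict complementarity means $\mathcal J=\mathcal E$. Let $H=\nabla^2L(x^\infty)$, and let $P^\infty$ be the orthogonal projector onto $\{z:\nabla c_i(x^\infty)^Tz=0,\ i\in\mathcal J\}$.

For $\mathcal I\subseteq\mathcal E$, we say that $\mathrm{MF}(\mathcal I)$ holds if the vectors $\nabla c_i(x^\infty)$, $i\in\mathcal I$, are linearly independent and some $w$ satisfies

$$
\nabla c_i(x^\infty)^Tw=0\quad(i\in\mathcal I),\qquad \nabla c_i(x^\infty)^Tw<0\quad(i\in\mathcal E\setminus\mathcal I).
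$$

**Standard Assumptions**

**(A1)** $f$ and $c$ are twice continuously differentiable near $x^\infty$.

**(A2)** $\mathrm{MF}(\mathcal J)$ holds.

**(A3)** $\{W_k\}$ is bounded and $P^\infty(W_k-H)P^\infty\to0$.

**(A4)** $H$ is positive definite on the range of $P^\infty$.

**Remark 1** Assumption (A2) is the strict Mangasarian–Fromovitz condition [7], invoked at the start of Section 3 of [2]. Assumptions (A1) and (A3) are weaker than their counterparts there. Assumption (A4) follows from (A5) and (A6) of [2] when the latter is read as it is worded, as positive definiteness on a null space. The inequality printed with (A6) is restricted to a cone, and we do not treat that weaker reading. The two readings agree under strict complementarity.

The standard assumptions are in force throughout this section. The symbols $O$ and $o$, and the words "for large $k$", refer to any subsequence along which $x_k\to x^\infty$ with $x_k\ne x^\infty$. We write

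$$
e_k=x_k-x^\infty,\qquad a_i=\nabla c_i(x_k),\qquad \omega_k=\sum_{i\in\mathcal J}|c_i(x_k)|=O(\|e_k\|),
$$

and omit $k$ where no confusion can arise.

Let $P_k$ be the orthogonal projector onto $Z_k=\{z:a_i^Tz=0,\ i\in\mathcal J\}$. Linear independence gives $P_k\to P^\infty$. Hence there is a $\rho>0$ such that, for large $k$,

$$
z^TW_kz\ge\rho\|z\|^2\ \text{ and }\ z^THz\ge\rho\|z\|^2\quad(z\in Z_k),\qquad P_k(W_k-H)P_k\to0. \tag{3.1}
$$

Taylor's theorem and linear independence also give

$$
a_i^Te=c_i(x_k)+O(\|e\|^2)\quad(i\in\mathcal E),\qquad e-P_ke=O(\omega+\|e\|^2). \tag{3.2}
$$

We start with two standard facts. The first produces a feasible point of a subproblem, and the second bounds its distance from the minimizer.

**Lemma 1** *Suppose that $\mathrm{MF}(\mathcal I)$ holds. For large $k$ and every $r=(r_i)_{i\in\mathcal E}$ there is a $p$ with*

$$
a_i^Tp=r_i\quad(i\in\mathcal I),\qquad a_i^Tp\le r_i\quad(i\in\mathcal E\setminus\mathcal I),\qquad \|p\|\le C\|r\|,
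$$

*where $C$ does not depend on $k$, $r$ or $\mathcal I$.*

**Proof** The least norm solution $p^0$ of the equations is $O(\|r\|)$. The projection $w_k$ of $w$ onto $\{z:a_i^Tz=0,\ i\in\mathcal I\}$ tends to $w$. So $a_i^Tw_k$ is negative and bounded away from zero for $i\in\mathcal E\setminus\mathcal I$. Take $p=p^0+M\|r\|w_k$ with a large constant $M$. There are only finitely many sets $\mathcal I$. *q.e.d*

**Lemma 2** *Let $\psi$ be a quadratic function with Hessian $W_k$, and let $S$ be a nonempty polyhedron whose points differ by vectors of $Z_k$. For large $k$, $\psi$ has a unique minimizer $y$ on $S$, and*

$$
\rho\|y-y'\|\le\|P_k\nabla\psi(y')\|\qquad\text{for all }y'\in S.
$$

**Proof** By (3.1), $\psi$ is strongly convex on $S$. The vector $z=y-y'$ lies in $Z_k$, and optimality gives $\nabla\psi(y)^Tz\le0$. Hence

$$
\rho\|z\|^2\le z^TW_kz=(\nabla\psi(y)-\nabla\psi(y'))^Tz\le\|P_k\nabla\psi(y')\|\,\|z\|.
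$$

*q.e.d*

The next lemma contains the main estimate.

**Lemma 3** *For large $k$ the step $d_k$ exists, $\mathcal J\subseteq\widetilde{\mathcal A}_k\subseteq\mathcal A_k\subseteq\mathcal E$, and*

$$
e_k+d_k=O(\omega_k)+o(\|e_k\|). \tag{3.3}
$$

*Moreover, $d_k$ and $\lambda_k-\lambda^\infty$ are $O(\|e_k\|)$.*

**Proof** Form $QP'$ from $QP(x_k)$ by making the constraints in $\mathcal J$ equalities and deleting those outside $\mathcal E$. By (3.2) and Lemma 1, $QP'$ has a feasible point $d'=-e+O(\|e\|^2)$. Since $P_k\nabla f(x_k)=P_k\nabla L(x_k)$ and $\nabla L(x_k)=He+o(\|e\|)$,

$$
P_k\nabla q_k(d')=P_k(H-W_k)e+o(\|e\|)=O(\omega)+o(\|e\|).
$$

The last step splits $e$ into $P_ke$ and $e-P_ke$ and uses (3.1) and (3.2). By Lemma 2, the unique solution $d$ of $QP'$ satisfies (3.3). In particular $d=O(\|e\|)$.

It remains to show that $d_k=d$. Suppose that a vector $\hat d$ and multipliers $\lambda_i$ satisfy

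$$
\nabla q_k(\hat d)+\sum_{i\in\mathcal E}\lambda_ia_i=0,\qquad\lambda_i\ge0\quad(i\in\mathcal E\setminus\mathcal J).
$$

Put $\mu_i=\lambda_i-\lambda_i^\infty$, which is nonnegative on $\mathcal E\setminus\mathcal J$. Lemma 1 with $\mathcal I=\mathcal J$ and $r=-\mu$ gives a $p$ with $\|p\|\le C\|\mu\|$ and

$$
\|\mu\|^2\le-\sum_{i\in\mathcal E}\mu_ia_i^Tp=(\nabla L(x_k)+W_k\hat d)^Tp.
$$

Therefore

$$
\mu=O(\|e\|+\|\hat d\|). \tag{3.4}
$$

Taking $\hat d=d$ shows that the multipliers of $QP'$ are positive on $\mathcal J$. The deleted constraints are slack because $d\to0$. So $d$ is a KKT point of $QP(x_k)$, and $\|d_k\|\le\|d\|$.

The deleted constraints are thus slack at $d_k$ too, and (3.4) applies to $(d_k,\lambda_k)$. This gives the multiplier bound and the inclusions. It also makes $d_k$ a KKT point of the convex problem $QP'$, so $d_k=d$. *q.e.d*

**Remark 2** If $W_k$ is positive semidefinite, every solution of $QP(x_k)$ shares the multiplier $\lambda_k$. It therefore has the constraints in $\mathcal J$ active, solves $QP'$, and equals $d_k$.

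The correction subproblem imposes equalities on all of $\widetilde{\mathcal A}_k$, so it calls for the following condition.

**(R)** $\mathrm{MF}(\widetilde{\mathcal A}_k)$ holds for large $k$.

Condition (R) holds if the gradients $\nabla c_i(x^\infty)$, $i\in\mathcal E$, are linearly independent. It reduces to (A2) if $\widetilde{\mathcal A}_k=\mathcal J$, as is asserted in Lemma 4 of [2]. Under strict complementarity, Lemma 3 gives $\mathcal J=\widetilde{\mathcal A}_k=\mathcal A_k=\mathcal E$, so (R) is automatic.

From now on $x^+=x_k+d_k+\widetilde d_k$.

**Lemma 4** *Let (R) hold. For large $k$, $\widetilde{QP}(x_k)$ has a unique solution, and*

$$
\widetilde d_k=O(\|d_k\|^2),\qquad c_i(x^+)=O(\|d_k\|^\nu)\quad(i\in\mathcal J). \tag{3.5}
$$

*Moreover, $c_i(x^+)<0$ if $i\in\mathcal A_k$ or $i\notin\mathcal E$.*

**Proof** Apply Lemma 1 with $\mathcal I=\widetilde{\mathcal A}_k$ and

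$$
r_i=-\|d\|^\nu-\big[c_i(x_k+d)-c_i(x_k)-a_i^Td\big]=O(\|d\|^2).
$$

Since $c_i(x_k)+a_i^Td\le0$, with equality on $\mathcal I$, we obtain $p'=O(\|d\|^2)$ such that

$$
c_i(x_k+d)+a_i^Tp'\le-\|d\|^\nu\quad(i\in\mathcal E),\quad\text{with equality for }i\in\mathcal I. \tag{3.6}
$$

Thus $p'$ is feasible for $\widetilde{QP}(x_k)$. On the feasible set, $\nabla q_k(d)^Tp=-\sum_{i\in\mathcal I}\lambda_k^{(i)}a_i^Tp$ is constant. So the objective can be replaced by $\frac12p^TW_kp$, and Lemma 2 gives a unique solution with $\rho\|\widetilde d-p'\|\le\|W_kp'\|$. Hence $\widetilde d=O(\|d\|^2)$, and

$$
c_i(x^+)=c_i(x_k+d)+a_i^T\widetilde d+O(\|d\|^3).
$$

Because $\nu<3$, this proves the claims for $i\in\mathcal J$ and $i\in\mathcal A_k$. For $i\notin\mathcal E$, use $x^+\to x^\infty$. *q.e.d*

We can now prove the two main results. Part (i) below is the corrected Theorem 1 of [2]. Part (ii) concerns the sufficient reduction test, which is treated inside the proof of that theorem.

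**Theorem 1** *Let the standard assumptions and (R) hold, and let $\alpha=1$. For large $k$:*

*(i) if $\mathcal A_k=\mathcal E$, then $x^+$ is feasible and acceptable to the filter;*

*(ii) if $h(x_k)\le(\Delta l)^2$, and in particular if $x_k$ is feasible, then $x^+$ satisfies (2.2).*

*Under strict complementarity, (R) and $\mathcal A_k=\mathcal E$ hold automatically.*

**Proof** In case (i), Lemma 4 gives $h(x^+)=0$, so the first inequality of (2.1) holds for every entry.

For (ii), put $s=-(\lambda^\infty)^Tc(x_k)$ and $\varepsilon=\|e\|^2+\omega$. By (3.3) and (3.5), both $e+d$ and $x^+-x^\infty$ are $O(\omega)+o(\|e\|)$. The product of such a term with an $O(\|e\|)$ term is $o(\varepsilon)$. Also $(\lambda^\infty)^Tc(x^+)=o(\varepsilon)$, by (3.5) and $\nu>2$. Expanding $L$ about $x^\infty$, and using $a_i^Td=-c_i(x_k)$ on $\mathcal J$, we get

$$
\begin{aligned}
\Delta f&=L(x_k)-L(x^+)+s+o(\varepsilon)=\tfrac12e^THe+s+o(\varepsilon),\\
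\Delta l&=-\nabla L(x_k)^Td+s=e^THe+s+o(\varepsilon).
\end{aligned}
$$

In particular $\Delta l=O(\varepsilon)$, so the hypothesis gives $h(x_k)=o(\varepsilon)$. If $\kappa>0$ is a lower bound for $\lambda_i^\infty$ on $\mathcal J$, then

$$
s\ge\kappa\omega-O(h(x_k))=\kappa\omega-o(\varepsilon).
$$

By (3.1) and (3.2), $e^THe\ge\rho\|e\|^2-o(\varepsilon)$. Consequently

$$
\Delta f-\sigma\Delta l\ge(\tfrac12-\sigma)\rho\|e\|^2+(1-\sigma)\kappa\omega-o(\varepsilon)>0.
$$

*q.e.d*

**Theorem 2** *Let the standard assumptions and (R) hold, and let $x_k\to x^\infty$. Suppose that, for each large $k$, $x_{k+1}$ is either $x_k+d_k+\widetilde d_k$ or $x_k+d_k$. Then*

$$
\frac{\|x_{k+1}-x^\infty\|}{\|x_{k-1}-x^\infty\|}\to0.
$$

**Proof** In both cases $x_{k+1}=x_k+d_k+O(\|d_k\|^2)$. The linearized constraints in $\mathcal J$ vanish at $d_k$, so $\omega_{k+1}=O(\|d_k\|^2)=O(\|e_k\|^2)$. By (3.3),

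$$
e_{k+1}=O(\omega_k)+o(\|e_k\|)=O(\|e_k\|).
$$

Applying the same estimate at the next iteration gives

$$
e_{k+2}=O(\omega_{k+1})+o(\|e_{k+1}\|)=O(\|e_k\|^2)+o(\|e_k\|)=o(\|e_k\|).
$$

*q.e.d*

The further limit condition in Theorem 2 of [2] is not needed here. It already follows from the convergence of $W_k$ assumed there.

The restrictions in these theorems disappear after two changes to the algorithm. The first uses a threshold in the manner of Facchinei, Fischer and Kanzow [5]. The second is a switching condition of the type used by Wächter and Biegler [15].

**(M1)** Take $\widetilde d_k$ to be the shortest $p$ such that $c_i(x_k+d_k)+a_i^Tp\le-\|d_k\|^\nu$ for all $i$, with equality whenever $\lambda_k^{(i)}\ge\|d_k\|^{1/2}$.

**(M2)** Impose (2.2) only when $-\nabla f(x_k)^Td_k>h(x_k)^{1/2}$.

**Theorem 3** *Suppose that the algorithm with (M1) and (M2) generates an infinite sequence with an accumulation point $x^\infty$ at which the standard assumptions hold. Then the step size is one for all sufficiently large $k$, and the whole sequence converges to $x^\infty$ two-step superlinearly.*

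**Proof** Consider any subsequence tending to $x^\infty$. Since $\mathcal J\subseteq\mathcal A_k$, we have $\omega=O(\|d\|)$, and (3.3) then gives $e=O(\|d\|)$. So $\lambda_k-\lambda^\infty=O(\|d\|)$, and the equalities in (M1) are exactly those indexed by $\mathcal J$.

The vector $p'$ of (3.6), constructed with $\mathcal I=\mathcal J$, satisfies all the constraints of (M1), because those outside $\mathcal E$ are slack. Hence $\widetilde d=O(\|d\|^2)$. The expansion at the end of Lemma 4 gives (3.5) and $h(x^+)=0$.

Thus $x^+$ is acceptable to the filter. The proof of Theorem 1(ii) uses no property of the correction other than (3.5), so $x^+$ also passes (2.2) whenever (M2) imposes it. A unit step is therefore taken, in Step 2 or Step 3.

The successors $x_{k+1}$ then tend to $x^\infty$ as well, and the proof of Theorem 2 gives $e_{k+2}=o(\|e_k\|)$. Since the subsequence was arbitrary, there are $K$ and $\delta>0$ such that $\|e_{k+2}\|\le\frac12\|e_k\|$ whenever $k\ge K$ and $\|e_k\|\le\delta$. Some index meets both conditions. From that index on, every second iterate tends to $x^\infty$, and so do their successors. The preceding conclusions now apply to the whole sequence. *q.e.d*

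## 4 Counterexamples

The examples concern the unmodified algorithm. Each satisfies our standard assumptions and (A1)–(A6) of [2], under either reading of (A6).

Throughout, $x=(u,v)$, $x^\infty=0$, $\beta=\frac12$ and $\bar h$ is large. We write $t=2^{-k}t_0$, where $t_0$ is a small power of $\frac12$. The values $h(x_k)$ are positive and decreasing. So the current iterate is in the filter, and any trial point with $h(x)\le(1-\alpha\eta)h(x_k)$ is acceptable.

The first example refutes Theorem 1 of [2]. It has a single constraint, with nonzero gradient and zero multiplier.

**Example 1** Let $f=\frac\gamma2(u^2+v^2)$ and $c=v+3u^2$. Take

$$
x_k=(t,-2t^2),\qquad W_k=\gamma\begin{pmatrix}1+3t^2&t\\t&1\end{pmatrix}\to\gamma I=H.
$$

The unconstrained minimizer of $q_k$ is $(-t,3t^2)$, where the linearized constraint equals $-2t^2$. So this vector is $d_k$, the set $\mathcal A_k$ is empty, and $\widetilde d_k=0$. The point $x^+=(0,t^2)$ violates (2.1), because

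$$
h(x^+)=t^2=h(x_k),\qquad f(x^+)>0\ge f(x_k)-\gamma h(x^+).
$$

The half step gives $(t/2,-t^2/2)$, which divides $h$ by four. It has

$$
\Delta f=\tfrac\gamma8(3t^2+15t^4)>\tfrac\gamma4(t^2+6t^4)=\tfrac12\Delta l.
$$

It is therefore accepted, and it is the prescribed $x_{k+1}$. The filter rejects the full SOC step at every iteration.

The second example shows that the hypothesis of Theorem 1(ii) cannot be omitted, even with strict complementarity and the exact Hessian. Case 1 of the proof in [2] reaches the opposite conclusion by treating a quantity that depends on $k$ as a constant.

**Example 2** Let $\theta=(1-2\sigma)/(1-\sigma)\in(0,1)$, $f=(1+\theta)u^2-v$ and $c=v-\theta u^2$. Then $\lambda^\infty=1$. Take $W_k=H=\operatorname{diag}(2,0)$ and $x_k=(t,2\theta t^2)$. Direct calculation gives

$$
d_k=(-t,-3\theta t^2),\qquad x_k+d_k=(0,-\theta t^2),\qquad x^+=(0,-\|d_k\|^\nu).
$$

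Here $\Delta l=\alpha(2-\theta)t^2>0$ and $\sigma\Delta l=\alpha(1-\theta)t^2=\alpha f(x_k)$. So (2.2) reads $f(x)\le(1-\alpha)f(x_k)$.

Both unit steps have $f>0$ and are rejected. The half step gives the prescribed $x_{k+1}$ and divides both $f$ and $h$ by four, so it is accepted. Convergence is only linear.

The last example refutes Theorem 2 of [2], and shows that (R) cannot be omitted from our Theorem 2.

**Example 3** Let $\eta<\frac34$ and $\sigma<\frac38$. Choose a smooth function $\varphi$, with all derivatives zero at the origin, such that for every $t=2^{-k}t_0$

$$
\varphi'(t)=\exp(-1/t),\qquad\varphi(t)=(t+t^2)\varphi'(t),\qquad\varphi(-t^2)=-(t/2+t^2)\varphi'(t).
$$

A sum of bump functions, with disjoint supports of radii $t/4$ about $t$ and $t^2/4$ about $-t^2$, will do. It is smooth at the origin because $\exp(-1/t)$ decays faster than every power of $t$. Put

$$
f=\tfrac\gamma2(u^2+v^2),\qquad c_{1,2}=v+u^2\pm\varphi(u),\qquad c_3=v+5u^2.
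$$

Then $\lambda^\infty=0$, $H=\gamma I$, and (A2) holds with $w=(0,-1)$.

Start at $(t_0,-4t_0^2)$, and suppose that $x_k=(t,v)$ with $-5t^2\le v\le0$. Let $d$ make the first two linearized constraints vanish. Their difference and sum give

$$
x_k+d=(-t^2,\ t^2+2t^3),
$$

and the third linearized constraint equals $-4t^2-8t^3<0$. Since $x_k+d=O(t^2)$ and $\|d\|\ge t$, there is a symmetric matrix $W_k=\gamma I+O(t)$ with

$$
W_kd=-\gamma x_k-t^2\big(\nabla c_1(x_k)+\nabla c_2(x_k)\big).
$$

With this choice, $d_k=d$ and $\lambda_k=(t^2,t^2,0)$. The two equations of $\widetilde{QP}(x_k)$ determine the correction, and they give

$$
x^+=\big(t/2,\ -(t+t^2)^2-\|d_k\|^\nu\big).
$$

So the form of $x_k$ reproduces itself, with $v=-4t^2+O(t^\nu)$. Up to factors that tend to one, uniformly in $k$ as $t_0\to0$, the relevant values are as follows.

| | $x_k$ | $x_k+d_k$ | $x^+$ |
|---|---|---|---|
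| $h$ | $t^2$ | $3t^2$ | $t^2/4$ |
| $f$ | $\gamma t^2/2$ | $\gamma t^4$ | $\gamma t^2/8$ |

To the same accuracy, $\Delta l=\gamma t^2$ at $\alpha=1$. Thus $x_k+d_k$ violates (2.1), while $x^+$ passes both tests. The algorithm takes the full SOC step at every iteration, yet $\|x_{k+1}\|/\|x_{k-1}\|\to\frac14$.

## 5 Conclusion

The local theory of this method reduces to estimate (3.3) and a bound on the correction. Under the standard assumptions, these give acceptability to the filter when strict complementarity holds, and the two-step rate for full steps when (R) holds. The stronger statements in [2] are false. Changes (M1) and (M2) recover unit steps and the rate under the standard assumptions alone.

We have not examined the global convergence of the modified algorithm. Nor have we examined whether (A4) can be weakened to positivity on the critical cone in Theorem 3.
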